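# A Rate-Optimal Bootstrap for the Joint Distribution of DEA Estimators under a Smooth, Curved Frontier

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kneip, Simar and Wilson (2011) proved that a bootstrap with two smoothing parameters is consistent for the data envelopment analysis (DEA) efficiency estimator at one fixed point. We construct a bootstrap with data-driven bandwidths that reproduces the estimation errors at all points of a compact interior region at once. Suppose that, near this region, the frontier is twice continuously differentiable with positive curvature, and the density is continuous and positive. Then the bootstrap errors can be coupled with the errors of a fresh sample so that their ratio tends to one uniformly. If the frontier and the density have Hölder orders $\beta>2$ and $\sigma>0$, unknown but below a chosen bound, the relative error is of order

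$$r_n=(\log n/n)^{(\beta-2)/(\beta+p+q-1)}+(\log n/n)^{\sigma/(2\sigma+p+q)},$$

with $p$ inputs and $q$ outputs. All marginal distribution functions are then estimated within $O(r_n)$, and the joint distribution function within $O(r_n\log n)$. For regions with non-empty interior, the three rates are minimax optimal: the first for every $\sigma$, the second for $\sigma\ge1/2$, and the third for $\sigma>1/2$.

## 1 Introduction

Data envelopment analysis (Farrell, 1957; Charnes et al., 1978) measures the efficiency of a firm against the convex, freely disposable hull of a sample of firms. With $p$ inputs, $q$ outputs and a smooth frontier, its error is of order $n^{-2/(p+q+1)}$ (Kneip et al., 1998). The limiting distribution was found by Gijbels et al. (1999) for $p=q=1$ and by Kneip et al. (2008) in general. It depends on the curvature of the frontier and on the density of firms there.

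Several ways of estimating this distribution are available. Jeong and Park (2006) simulate a large-sample approximation using estimates of the unknown quantities, and Park et al. (2010) treat constant returns to scale in the same spirit. Kneip et al. (2008) justify sub-sampling and a double-smooth bootstrap, and Simar and Wilson (2011) study the choice of the sub-sample size. Related work concerns mean efficiency (Kneip et al., 2015) and functionals of the hull of a uniform sample (Qi, 2017). Our starting point is Theorem 4.1 of Kneip et al. (2011; hereafter KSW, numbered as in the 2009 discussion paper). It shows that a fast bootstrap is consistent at a fixed point, provided its two smoothing parameters tend to zero at suitable speeds.

That theorem gives no rate, does not cover data-driven smoothing parameters, and says nothing about the joint behavior of the many scores reported in a typical study. We know of no later published result that gives the attainable accuracy of a DEA bootstrap, or approximates the joint law of all scores in a region.

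This paper addresses the three points with a new algorithm. Under the smoothness conditions of KSW, with positive curvature, the whole bootstrap error function on a compact interior region equals a copy of the true error function up to a factor $1+o(1)$. Consistency in the sense of KSW is the special case of a single point. On Hölder classes the factor is $1+O(r_n)$, without knowledge of the smoothness below a chosen bound. Pointwise and simultaneous confidence intervals then have coverage errors $O(r_n)$ and $O(r_n\log n)$. We also show that no method estimates the sampling law at a better rate over a region with non-empty interior. For marginal and joint distribution functions this last claim requires $\sigma\ge1/2$ and $\sigma>1/2$, respectively.

The proof uses no limiting distribution. A DEA error is essentially a weighted sum of non-negative terms, due to the inefficiency of the peer firms and to the bending of the frontier between them. If all these terms change by a small fraction, so does the error, at every point at once. It is therefore enough to estimate the frontier with two derivatives and the density uniformly.

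Several ingredients are borrowed. The idea of plugging in estimated curvature and density is that of Jeong and Park (2006). Our frontier estimator is built from the local linear programs studied by Hall and Van Keilegom (2009), Jirak et al. (2014) and Selk et al. (2022), with bandwidths chosen by the method of Lepski (1991). Localization to small caps is standard for random polytopes (Bárány and Larman, 1988). Combining a coupling with anti-concentration follows the strategy of Chernozhukov et al. (2014), and the lower bounds use the usual reduction to testing (Tsybakov, 2009).

Section 2 defines the estimator. Section 3 introduces new coordinates and proves the comparison result on which the paper rests. Section 4 presents the bootstrap and the main theorem, Section 5 gives the lower bounds, and Section 6 concludes. The bandwidth selection is analyzed in the Appendix.

## 2 Efficiency and Its DEA Estimator

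Let $\Psi\subset\mathbb R^p_+\times\mathbb R^q_+$ be the set of feasible input-output pairs. The input efficiency of $(x,y)$ is

$$\theta(x,y)=\inf\{\theta\ge0\mid(\theta x,y)\in\Psi\}.$$

**Assumption 2.1.** *$\Psi$ is closed and convex, and contains no point $(0,y)$ with $y\ne0$. If $(x,y)\in\Psi$, $x'\ge x$ and $0\le y'\le y$, then $(x',y')\in\Psi$.*

**Assumption 2.2.** *The sample $\mathcal X_n$ consists of independent observations $V_i=(X_i,Y_i)$, $i=1,\dots,n$, with a common law $P$ on $\Psi$.*

For a finite set $\mathcal S=\{(x_i,y_i)\}$, let $\widehat\Psi(\mathcal S)$ be the set of non-negative $(x,y)$ such that $x\ge\sum\lambda_ix_i$ and $y\le\sum\lambda_iy_i$ for some weights $\lambda_i\ge0$ summing to one. The DEA estimator is

$$\widehat\theta(x,y\mid\mathcal S)=\min\{\theta\mid(\theta x,y)\in\widehat\Psi(\mathcal S)\},\tag{2.1}$$

with value $\infty$ if the program is infeasible. A point that receives positive weight in some optimal solution is called a *peer*.

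## 3 A Re-parameterization of the Model

### 3.1 Coordinates and regularity

The coordinates used by KSW depend on the point of interest. To treat many points together we use a variant of the cylindrical coordinates of Kneip et al. (1998). Put $m=p+q-1$, and let $|\cdot|$ be the maximum norm. For $v=(x,y)$ with $x\ne0$, set

$$u(v)=\log\sum_jx^{(j)},\qquad z(v)=\big(x^{(1)}e^{-u(v)},\dots,x^{(p-1)}e^{-u(v)},y\big)\in\mathbb R^m.$$

Thus $z$ determines a vector of input shares $\eta(z)$ and an output vector $y(z)$. With $g(z)=\log\theta(\eta(z),y(z))$ we have $\theta(x,y)=e^{g(z)-u}$. Write $(Z_i,U_i)$ for the coordinates of $V_i$, and $T_i=U_i-g(Z_i)\ge0$ for its inefficiency. The point with coordinate $z$ and inefficiency $t$ is

$$v_g(z,t)=\big(e^tx_g(z),y(z)\big),\qquad x_g(z)=e^{g(z)}\eta(z).$$

Define the *error function*

$$\Delta_g(z\mid\mathcal S)=\widehat\theta\big(x_g(z),y(z)\mid\mathcal S\big)-1,\qquad \Delta=\Delta_g(\cdot\mid\mathcal X_n).$$

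By homogeneity, $\Delta(z)=\widehat\theta(x,y\mid\mathcal X_n)/\theta(x,y)-1$ for every $(x,y)$ with coordinate $z$. This is the quantity bootstrapped by KSW.

Let $\nu(z)=(\nu^x(z),\nu^y(z))$ be the gradient of $v\mapsto u(v)-g(z(v))$ at $v_g(z,0)$, and put

$$\ell_z(v)=\nu(z)^\top\big(v-v_g(z,0)\big).$$

The tangent plane is $\{\ell_z=0\}$. Differentiating along a ray gives $\nu^x(z)^\top x_g(z)=1$. These definitions also make sense for functions $g$ other than the true one.

Fix a compact convex set $Q\subset\{z\mid\eta(z)>0,\ y(z)>0\}$. The *region of interest* is a compact convex set $K$ in the interior of $Q$, possibly a single point. A twice continuously differentiable $g$ is called *$L$-regular* on a convex set $D\subset Q$ if $\|g\|_{C^2(D)}\le L$ and, for all $z,z'\in D$,

$$\nu^x(z)\ge1/L,\qquad\nu^y(z)\le-1/L,\qquad\ell_z(v_g(z',0))\ge|z'-z|^2/L.$$

The first two inequalities are componentwise. Fix $L\ge1$ and $t_0\in(0,1]$.

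**Assumption 3.1.** *The true $g$ is $L$-regular on $Q$.*

**Assumption 3.2.** *On $Q\times[0,t_0]$, the pair $(Z_i,T_i)$ has a continuous density $f$ with $1/L\le f\le L$.*

None of $Q$, $L$ and $t_0$ has to be known. Under the assumptions of KSW, both conditions hold on a small cube around an interior point at which the frontier has a positive definite Hessian. Positive definiteness is the non-degenerate form of their strict convexity assumption, and we do not treat singular Hessians. The sign conditions are no further restriction. If a component of $\nu(z)$ vanished, disposability would place a segment of $\Psi$ in the tangent plane, contradicting positive curvature.

For $\beta>2$ and $\sigma>0$, let $\mathcal P(\beta,\sigma,L)$ be the class of models that satisfy the four assumptions and in which $g$ and $f$ have Hölder norms of orders $\beta$ and $\sigma$ at most $L$. The norm of order $\beta$ bounds the derivatives up to order $\lceil\beta\rceil-1$ and the Hölder constants of the highest ones.

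The symbols $c,C$ denote positive constants that may change from line to line. In this section they depend only on $p,q,Q,L$. Later they may also depend on $K,t_0,\beta,\sigma$ and the fixed ingredients of the algorithm.

Regularity is stable: an $L$-regular function remains $2L$-regular after a perturbation of small $C^2$ norm. Indeed, $z'\mapsto\ell_z(v_g(z',0))$ vanishes with its gradient at $z$. A perturbation of size $\epsilon$ changes its Hessian, and also $\nu$, by $O(\epsilon)$.

### 3.2 Locating the peers

For $0<a\le t_0$ let $K_j=K+[-ja,ja]^m$, and suppose that $K_2$ lies in the interior of $Q$. Let $g$ be any $2L$-regular function on $K_2$, and define

$$\Psi_g=\{v\ge0\mid\ell_z(v)\ge0\text{ for all }z\in K_2\}.$$

This set is convex and freely disposable. For the true $g$ it contains $\Psi$. Since $\ell_z(v_g(z,t))=e^t-1$, its points with $z\in K_2$ have $t\ge0$. We record four facts.

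First, $\ell_z(v_g(z',t))=\ell_z(v_g(z',0))+(e^t-1)\nu^x(z)^\top x_g(z')$. Hence $v_g(z',t)\in\Psi_g$ for $z'\in K_2$ and $t\ge0$, and

$$c(|z'-z|^2+t)\le\ell_z(v_g(z',t))\le C(|z'-z|^2+t)\qquad(z,z'\in K_2,\ 0\le t\le1).\tag{3.1}$$

Second, there is $c_0>0$ such that

$$z\in K,\ v\in\Psi_g,\ \ell_z(v)\le c_0a^2\quad\Longrightarrow\quad v=v_g(z',t)\text{ with }|z'-z|<a,\ 0\le t<a.\tag{3.2}$$

Otherwise the segment from $v_g(z,0)$ to $v$ would have a first point with $\max(|z'-z|,t)=a$, and there $\ell_z\ge ca^2$ by (3.1).

Third, let $\mathcal S=\{v_i\}\subset\Psi_g$ and $z\in K_2$. Take optimal weights $\lambda_i$ at $z$, with slacks $s^x,s^y\ge0$. The DEA projection is

$$\widehat v=\big((1+\Delta_g(z\mid\mathcal S))x_g(z),\,y(z)\big)=\sum\lambda_iv_i+(s^x,-s^y).$$

Applying $\ell_z$ gives a decomposition into non-negative terms:

$$\Delta_g(z\mid\mathcal S)=\sum\lambda_i\ell_z(v_i)+\nu^x(z)^\top s^x-\nu^y(z)^\top s^y.\tag{3.3}$$

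Fourth, suppose $\mathcal S$ contains points $v_g(z_i,t_i)$ with $z_i\in K_2$ and $0\le t_i\le1$, and that $z=\sum\lambda_iz_i$ is a convex combination. Then

$$\Delta_g(z\mid\mathcal S)\le C\sum\lambda_i(|z_i-z|^2+t_i).\tag{3.4}$$

Indeed, the outputs average to $y(z)$, the linear term cancels in the Taylor expansion of $\sum\lambda_ix_g(z_i)$ about $z$, and the components of $x_g(z)$ are bounded below.

A point lies in the convex hull of any finite set that meets all $2^m$ closed orthants around it, since no hyperplane can separate it strictly from that set. So let $z\in K_1$ and $s\le a^2$. If each of the $2^m$ cubes of side $\sqrt s$ with vertex $z$ contains some $z_i$ with $t_i\le s$, then (3.4) gives

$$\Delta_g(z\mid\mathcal S)\le C_1s.\tag{3.5}$$

Call $\mathcal S$ *$s$-dense* if every axis-parallel cube of side $\sqrt s$ in $K_2$ contains such a $z_i$.

**Lemma 3.1.** *There is $c_1>0$ with the following property. Let $\mathcal S\subset\Psi_g$ be $s$-dense with $s\le c_1a^2$, and let $z\in K$. Then every peer at $z$ satisfies $|z_i-z|^2+t_i\le Cs$, and optimal weights satisfy*

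$$\sum\lambda_i(|z_i-z|^2+t_i)+\Big|\sum\lambda_i(z_i-z)\Big|\le C\Delta_g(z\mid\mathcal S).\tag{3.6}$$

**Proof:** Let $v_i$ be a peer. Because $\lambda_i>0$, the segment from $v_i$ to $\widehat v$ can be prolonged slightly beyond $\widehat v$ within $\widehat\Psi(\mathcal S)$. Since $\widehat v$ is a boundary point of this convex set, the segment contains no interior point. By (3.5), every $v_g(z',t)$ with $|z'-z|<a$ and $t>C_1s$ is an interior point.

Let $A>C_1$ satisfy $As\le c_0a^2$, and suppose that $\ell_z(v_i)>As$. As $\ell_z(\widehat v)\le C_1s$, the segment contains a point $v'$ with $\ell_z(v')=As$. By (3.1) and (3.2), $|v'-\widehat v|\le C\sqrt{As}$. For $\mu\in(0,1)$, the point $v''=\widehat v+\mu(v'-\widehat v)$ therefore has $|z''-z|\le C\mu\sqrt{As}$. It also has $|z''-z|<a$ by (3.2), and hence $t''\le C_1s$. Now (3.1) yields

$$\mu As\le\ell_z(v'')\le C_2(\mu^2A+1)s,$$

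with $C_2\ge1$ independent of $A$. Taking $\mu=1/(2C_2)$ gives $A\le4C_2^2$. Thus, with $A=1+\max(C_1,4C_2^2)$ and $c_1=\min(1,c_0/A)$, every peer has $\ell_z(v_i)\le As$. The first claim follows from (3.1) and (3.2).

By (3.3) and (3.1), the first sum in (3.6) and both slacks are at most $C\Delta_g(z\mid\mathcal S)$. Hence so are $|\sum\lambda_i(v_i-v_g(z,0))|$ and $\sum\lambda_i|v_i-v_g(z,0)|^2$. A second-order expansion of $v\mapsto z(v)$ about $v_g(z,0)$ now bounds the second sum in (3.6). ∎

### 3.3 Comparing two models

A *local model* consists of a $2L$-regular function $g$ on $K_2$ and a law for one draw. The draw is either discarded or is a point of $\Psi_g$. On $K_2\times[0,a]$, its coordinates $(z,t)$ must have a density $f$ with values in $[1/(2L),2L]$. The true model is a local model.

For $n$ independent draws from a local model, (3.5) and a union bound give

$$\Pr(\Delta(z)>\gamma)\le2^m\exp(-cn\gamma^{(m+2)/2})\qquad(z\in K,\ 0<\gamma\le a^2).\tag{3.7}$$

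A union bound over a grid of side $\sqrt s/2$ gives

$$\Pr(\text{the sample is not }s\text{-dense})\le Cs^{-m/2}\exp(-cns^{(m+2)/2})\qquad(s\le a^2).\tag{3.8}$$

The bound (3.8) holds even if only points with $s/2\le t\le s$ are counted.

**Proposition 3.1.** *Suppose two local models satisfy $\|\widetilde g-g\|_{C^2(K_2)}+\|\widetilde f-f\|_\infty\le\epsilon\le1$. Samples of size $n$ from them can be coupled so that, with probability at least $1-Ca^{-m}\exp(-cna^{m+2})$, their error functions satisfy*

$$|\widetilde\Delta(z)-\Delta(z)|\le C\epsilon\,\Delta(z)<\infty\qquad\text{for all }z\in K.$$

**Proof:** Let $F(z,t)=\int_0^tf(z,r)\,dr$, define $\widetilde F$ likewise, and put $w_0=a/(2L)$. The map $(z,t)\mapsto(z,F(z,t))$ carries the part of the first law on which $F\le w_0$ to Lebesgue measure on $K_2\times[0,w_0]$. The same is true of $\widetilde F$ and the second law. We can therefore couple each pair of draws so that either both fall in these parts, with the same $z$ and with $F(z,t)=\widetilde F(z,\widetilde t)$, or neither does. In the first case we call the two points partners. They satisfy

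$$|\widetilde t-t|\le2L|\widetilde F(z,\widetilde t)-\widetilde F(z,t)|=2L|F(z,t)-\widetilde F(z,t)|\le2L\epsilon t.$$

Take $s=ca^2$ with $c$ small. By (3.8), both samples are $s$-dense with the stated probability. By Lemma 3.1, every peer of a point of $K$ then has $z_i\in K_1$ and $t_i\le a/(4L^2)$, and so has a partner.

Fix $z\in K$ and optimal weights $\lambda_i$ for the first sample. Put

$$\omega=e^{(\widetilde g-g)(z)},\qquad\varphi(z')=\omega^{-1}x_{\widetilde g}(z')-x_g(z').$$

Then $\varphi(z)=0$ and $\|\varphi\|_{C^2(K_2)}\le C\epsilon$. The inputs of partners are related by

$$\omega^{-1}\widetilde x_i=x_i+\varphi(z_i)+O(\epsilon t_i).$$

Expanding $\varphi$ about $z$ and using (3.6), we obtain

$$\Big|\sum\lambda_i(\omega^{-1}\widetilde x_i-x_i)\Big|\le C\epsilon\Delta(z).$$

Since the components of $x_g(z)$ are bounded below and $\omega x_g(z)=x_{\widetilde g}(z)$,

$$\sum\lambda_i\widetilde x_i\le\big(1+\Delta(z)+C\epsilon\Delta(z)\big)x_{\widetilde g}(z).$$

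Partners have equal outputs, so the same weights are feasible for the second sample. Hence $\widetilde\Delta(z)\le(1+C\epsilon)\Delta(z)$. Exchanging the two models gives $\Delta(z)\le(1+C\epsilon)\widetilde\Delta(z)$. ∎

## 4 The Bootstrap

### 4.1 The idea

Proposition 3.1 suggests sampling from an estimated local model. Only a thin layer along the frontier is needed, and the estimated frontier need not be defined outside that layer. From now on, unless stated otherwise,

$$a=1/\log n,\qquad\xi=\log n/n,$$

and $n$ is large enough that $K_4$ is interior to $Q$ and $2a\le t_0$. Fix an integer $k\ge2$, the polynomial degree. Put

$$\rho_1(h)=\xi h^{-m-2},\qquad\rho_2(b)=(\xi b^{-m-1})^{1/2}.$$

Let $\mathcal H$ and $\mathcal B$ consist of those of the numbers $a/2,a/4,\dots$ at which $\rho_1\le1$ and $\rho_2\le1$, respectively.

### 4.2 Estimating the frontier and the density

Fix a smooth function $\chi$, supported in $[-1,1]^m$, whose integer translates sum to one. For $h\in\mathcal H$, consider each cube $Q_j=hj+[-h,h]^m$, $j\in\mathbb Z^m$, that meets $K_3$. Let $\Pi_j$ solve the linear program

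$$\max\Big\{\int_{Q_j}\Pi\ \Big|\ \Pi\text{ a polynomial of degree}\le k,\ \ \Pi(Z_i)\le U_i\text{ whenever }Z_i\in Q_j\Big\},$$

with $\Pi_j=0$ if there is no solution. On $K_3$, set

$$\widehat g_h(z)=\sum_j\chi(z/h-j)\Pi_j(z).$$

Next fix a Lipschitz kernel $\Gamma$ on $\mathbb R^{m+1}$ that vanishes outside $[0,1]^{m+1}$ and satisfies $\int\Gamma\Pi=\Pi(0)$ for all polynomials of degree at most $k$. A suitable polynomial multiple of $\prod_jw_j(1-w_j)$ on that cube will do. Given a frontier estimate $\check g$ and $b\in\mathcal B$, define on $K_2\times[0,a]$

$$\widehat f_b[\check g](z,t)=\frac1{nb^{m+1}}\sum_{i:\,Z_i\in K_3}\Gamma\Big(\frac{Z_i-z}b,\frac{U_i-\check g(Z_i)-t}b\Big).$$

The bandwidths are chosen in three steps. First, let $f^0=\widehat f_{a/2}[\widehat g_{\min\mathcal H}]$ be a pilot estimate, and put

$$\widehat\Lambda=2\sup_{z\in K}\max\{f^0(z,0),\,1/|f^0(z,0)|\}.$$

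Second, write $\|\varphi\|_h=\max_{0\le i\le2}h^{i-2}\sup_{K_3}|D^i\varphi|$. Let $\widehat h$ be the largest $h\in\mathcal H$ such that

$$\|\widehat g_h-\widehat g_{h'}\|_{h'}\le\kappa\widehat\Lambda\rho_1(h')\quad\text{for all }h'\in\mathcal H,\ h'\le h,\tag{4.1}$$

and set $\widehat g=\widehat g_{\widehat h}$. Third, let $\widehat b$ be the largest $b\in\mathcal B$ such that

$$\|\widehat f_b[\widehat g]-\widehat f_{b'}[\widehat g]\|_\infty\le\kappa\widehat\Lambda\rho_2(b')\quad\text{for all }b'\in\mathcal B,\ b'\le b,\tag{4.2}$$

and set $\widehat f=\widehat f_{\widehat b}[\widehat g]$. Here $\kappa$ is any fixed number with $\kappa\ge\kappa_0$. The constant $\kappa_0$, defined in the Appendix, depends only on $m,k,\chi,\Gamma$, and not on the unknown model.

In the present notation, $r_n=\xi^{(\beta-2)/(\beta+m)}+\xi^{\sigma/(2\sigma+m+1)}$. The following lemma is proved in the Appendix.

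**Lemma 4.1.** *Under Assumptions 2.1, 2.2, 3.1 and 3.2 there are non-random $e_n\to0$ such that, for all large $n$, with probability at least $1-n^{-2}$,*

$$\|\widehat g-g\|_{C^2(K_2)}+\|\widehat f-f\|_\infty\le e_n.$$

*If $2<\beta\le k+1$ and $0<\sigma\le k+1$, this holds uniformly over $\mathcal P(\beta,\sigma,L)$ with $e_n=Cr_n$.*

### 4.3 Computation

**Algorithm #1:**

[1] Compute $(Z_i,U_i)$ for $i=1,\dots,n$.

[2] Compute $\widehat g$ and $\widehat f$ using (4.1) and (4.2).

[3] Let $\widehat f_+=\max(\widehat f,0)$ and $\widehat\pi=\min\{1,\int_{K_2\times[0,a]}\widehat f_+\}$.

[4] Repeat the following $B$ times:

> [4.1] Draw $n^*$ from the binomial distribution with parameters $n$ and $\widehat\pi$.
>
> [4.2] Draw $n^*$ independent pairs $(Z_i^*,T_i^*)$ from the density proportional to $\widehat f_+$, and set $\mathcal X_n^*=\{v_{\widehat g}(Z_i^*,T_i^*)\}$.
>
> [4.3] Compute $\Delta^*(z)=\Delta_{\widehat g}(z\mid\mathcal X_n^*)$ at each $z\in K$ of interest.

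[5] Use the empirical distribution of the $B$ functions $\Delta^*$ in place of the distribution of $\Delta$.

Step [2] involves $O(\xi^{-m/(m+2)})=o(n)$ linear programs and is carried out once. Each replication then needs one linear program per point of interest, as in KSW. Here the same bootstrap samples serve all points. As usual, the results below concern the exact bootstrap distribution, that is, $B=\infty$.

### 4.4 Consistency and rates

Write $\Pr^*$ for probability given $\mathcal X_n$. Inequalities between functions are understood to hold on all of $K$. We measure the error of the bootstrap in three ways.

Let $d_1$ be the infimum of those $\epsilon$ for which the bootstrap law of $\Delta^*$ and the sampling law of $\Delta$ have a coupling $(\Delta^*,\Delta')$ with

$$\Pr\big(|\Delta^*-\Delta'|\le\epsilon\Delta'<\infty\big)\ge1-e^{-\sqrt n}.$$

Further, let

$$d_2=\sup_{z\in K}\sup_{\gamma>0}\big|\Pr{}^*(\Delta^*(z)\le\gamma)-\Pr(\Delta(z)\le\gamma)\big|,$$

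$$d_3=\sup_{\gamma:K\to(-\infty,\infty]}\big|\Pr{}^*(\Delta^*\le\gamma)-\Pr(\Delta\le\gamma)\big|.$$

The last supremum runs over all functions $\gamma$. Thus $d_3$ compares the joint distribution functions of the errors at any finite or infinite collection of points.

**Theorem 4.1.** *Under Assumptions 2.1, 2.2, 3.1 and 3.2 there are non-random $\epsilon_n\to0$, with $\epsilon_n\ge1/n$, such that for all large $n$, with probability at least $1-n^{-2}$, Algorithm #1 satisfies*

$$d_1\le\epsilon_n,\qquad d_2\le\epsilon_n,\qquad d_3\le\epsilon_n\log n.\tag{4.3}$$

*If $2<\beta\le k+1$ and $0<\sigma\le k+1$, this holds uniformly over $\mathcal P(\beta,\sigma,L)$ with $\epsilon_n=Cr_n$.*

To pass from $d_1$ to the other two distances, we need to know that the law of $\Delta$ is not too concentrated. Let $s_n=(C_3\xi)^{2/(m+2)}$, with $C_3$ so large that the bound (3.8) at $s=s_n$ is eventually below $n^{-2}$.

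**Lemma 4.2.** *Under the same assumptions, the following hold for all large $n$.*

*(a) For $z\in K$, $\gamma>0$ and $0<\epsilon\le1$,*

$$\Pr\big(\gamma<\Delta(z)\le(1+\epsilon)\gamma\big)\le C\epsilon+n^{-2}.$$

*(b) For every function $\gamma$ on $K$ and $0<\delta\le s_n/(2L^2)$,*

$$\Pr(\Delta\le\gamma+\delta)-\Pr(\Delta\le\gamma)\le C(\delta/s_n)\log n+n^{-2}.$$

**Proof:** (a) For $\gamma>ca^2$ the claim follows from (3.7), so let $\gamma\le ca^2$ with $c$ small. By Carathéodory's theorem, some optimal solution gives one observation a weight of at least $1/(m+2)$. Fix $i$ and all observations other than $V_i$. Let $H$ be the set of values of $V_i$ for which the event occurs and $V_i$ can receive such a weight.

The set $H$ is empty unless the error at $z$ computed from the other $n-1$ observations exceeds $\gamma$. By (3.3), $\ell_z\le2(m+2)\gamma$ on $H$. So by (3.1) and (3.2), $H$ has diameter at most $C\sqrt\gamma$, and $V_i$ has a bounded Lebesgue density on it.

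Suppose $v$ and $v-r(x_g(z),0)$ both lie in $H$, with $r>0$. Using the weights of $v$ shows that the move lowers $\Delta(z)$ by at least $r/(m+2)$. Hence $r\le(m+2)\epsilon\gamma$. By Fubini's theorem, $H$ has probability at most $C\epsilon\gamma^{(m+2)/2}$. Summing over $i$ and using (3.7) bounds the probability in (a) by

$$C\epsilon\,n\gamma^{(m+2)/2}\exp(-cn\gamma^{(m+2)/2})\le C\epsilon.$$

(b) Let $F$ and $w_0$ be as in Proposition 3.1. For observations in $K_2\times[0,a]$, put $W_i=F(Z_i,T_i)$. Let $\mathcal S_0$ consist of those with $W_i\le w_0$, and $\mathcal S_1$ of those with $L\delta\le W_i\le w_0+L\delta$.

Adding $L\delta$ to each $W_i$ in $\mathcal S_0$ produces a set distributed as $\mathcal S_1$. This raises each $T_i$ by at least $\delta$. It therefore multiplies all DEA scores by at least $e^\delta$, and raises the error function by at least $\delta$. Since $\mathcal S_0\subset\mathcal X_n$,

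$$\Pr\big(\Delta_g(\cdot\mid\mathcal S_1)\le\gamma+\delta\big)\le\Pr(\Delta\le\gamma).$$

Say that a set *passes* if its error function is at most $\gamma+\delta$. It remains to bound the probability that $\mathcal X_n$ passes and $\mathcal S_1$ does not.

The set $\mathcal S_1$ includes all observations with $Z_i\in K_2$ and $s_n/2\le T_i\le s_n$. It is thus $s_n$-dense outside an event of probability $n^{-2}$. Call $V_i$ *shallow* if $W_i<L\delta$. When $\mathcal S_1$ is $s_n$-dense, Lemma 3.1 shows that the set of all non-shallow observations has the same error function on $K$ as $\mathcal S_1$. Restore the shallow observations in the order of their indices. For some shallow $V_i$, the set

$$\mathcal R_i=\{V_j\mid j<i\}\cup\{V_j\mid j>i,\ V_j\text{ not shallow}\}$$

is $s_n$-dense and fails, while $\mathcal R_i\cup\{V_i\}$ passes.

The set $\mathcal R_i$ is independent of $V_i$. Given $\mathcal R_i$, choose a point $z$ at which it fails. Then $V_i$ must be a peer at $z$, so $|Z_i-z|^2\le Cs_n$ by Lemma 3.1. The probability that $V_i$ is shallow and this close to $z$ is at most $C\delta s_n^{m/2}$. Summing over $i$ gives $Cn\delta s_n^{m/2}\le C(\delta/s_n)\log n$. ∎

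**Proof of Theorem 4.1:** On the event of Lemma 4.1 and for large $n$, the function $\widehat g$ is $2L$-regular on $K_2$, we have $1/(2L)\le\widehat f\le2L$, and $\int\widehat f\le Ca<1$. Steps [4.1] and [4.2] then amount to $n$ independent draws from a local model. Since $a=1/\log n$, the exceptional probability in Proposition 3.1 is eventually below $e^{-\sqrt n}$. Hence $d_1\le Ce_n$.

Let $\epsilon>d_1$ be small. On the coupling event, $(1-\epsilon)\Delta'\le\Delta^*\le(1+\epsilon)\Delta'$. Lemma 4.2(a) therefore gives

$$d_2\le Cd_1+2n^{-2}.\tag{4.4}$$

By (3.5), $\Delta'\le C_1s_n$ outside an event of probability $n^{-2}$, and then $|\Delta^*-\Delta'|\le C_1\epsilon s_n$. Apply Lemma 4.2(b) with $\delta=C_1\epsilon s_n$ to $\gamma$ and to $\gamma-\delta$. This gives $d_3\le Cd_1\log n+3n^{-2}$. The theorem follows with $\epsilon_n=C(e_n+1/n)$. ∎

The distance $d_2$ is unchanged if both errors are multiplied by $n^{2/(p+q+1)}$. Kneip et al. (2008) show that, under their assumptions, the rescaled error at a fixed interior point converges in law to a continuous distribution. Taking $K$ to be that point, we obtain the conclusion of Theorem 4.1 of KSW for Algorithm #1, now with data-driven bandwidths.

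The bound on $d_3$ is informative when $\epsilon_n\log n\to0$, as it is on every Hölder class. For $\beta=3$ and $\sigma=1$, $r_n$ is of order $(\log n/n)^{1/(p+q+2)}$. This is already smaller than the order $n^{-2/(3(p+q+1))}$ that results from the informal bias-variance calculation of KSW. As the smoothness and $k$ grow, the exponent in $r_n$ approaches $1/2$ in every dimension.

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, fix $\alpha\in(0,1)$ and a non-empty set $D\subset K$. Let $\widehat c$ be the $(1-\alpha)$-quantile of $\sup_D\Delta^*$ given the data. Then*

$$\Pr\Big(\frac{\widehat\theta(x,y\mid\mathcal X_n)}{1+\widehat c}\le\theta(x,y)\le\widehat\theta(x,y\mid\mathcal X_n)\ \text{ whenever }z(x,y)\in D\Big)=1-\alpha+O(\epsilon_n\log n).$$

*If $D$ is a single point, the remainder is $O(\epsilon_n)$.*

**Proof:** Let $M=\sup_D\Delta$ have distribution function $G$. By Lemma 4.2(b) and (3.8), the atoms of $M$, including any at infinity, have mass at most $n^{-2}$. Let $\delta$ be the relevant bound in (4.3). On the event (4.3), $\widehat c$ is finite for large $n$, and coverage means $M\le\widehat c$. On that event, $G(M)<1-\alpha-\delta$ implies $M\le\widehat c$, which in turn implies $G(M-)\le1-\alpha+\delta$. The first and last events have probabilities within $\delta+n^{-2}$ of $1-\alpha$. ∎

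In particular, the simultaneous intervals cover the scores of all sample firms with $Z_i\in D$.

## 5 Optimality of the Rates

The distances $d_1,d_2,d_3$ can be defined for any estimator of the law of $\Delta$, meaning any rule that assigns to the sample the law of a random function on $K$. Probabilities below are outer probabilities where necessary.

**Theorem 5.1.** *Let $K$ have non-empty interior, let $\beta>2$ and $\sigma>0$, and let $L$ be sufficiently large. There is $c>0$ such that every sequence of estimators satisfies*

$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal P(\beta,\sigma,L)}\Pr(\mathcal E_n)\ge\tfrac12$$

*in each of the following cases:*

*(i) $\mathcal E_n=\{d_1\ge cr_n\}$;*

*(ii) $\mathcal E_n=\{d_2\ge cr_n\}$, provided $\sigma\ge1/2$;*

*(iii) $\mathcal E_n=\{d_3\ge cr_n\log n\}$, provided $\sigma>1/2$.*

**Proof:** *Step 1: a family of models.* Let

$$\Psi_0=\Big\{(x,y)\ge0\ \Big|\ \sum_l(y^{(l)})^2\le\sum_j\sqrt{x^{(j)}}\Big\}.$$

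The right side minus the left side is smooth and strongly concave on compact convex subsets of the open orthant, with non-zero partial derivatives. The corresponding function $g_0$ is therefore smooth, and $L/2$-regular on $Q$ for large $L$.

Let $P_0$ place mass $1/2$ uniformly on $(z,t)\in Q\times[0,2t_0]$, with density $f_0$. Let it place mass $1/2$ on a point $v_\infty$ that has zero outputs and larger inputs than any other point of the support. Replacing an observation by $v_\infty$ can only increase a DEA score.

Let $\phi$ be a smooth function with values in $[0,1]$ that equals one on $[-1/2,1/2]^m$ and vanishes outside $[-1,1]^m$. Let $\phi_1$ be such a function of one variable. For $\zeta\in K$ and a small $c_2\in(0,1)$, use construction (F) if the first term of $r_n$ is the larger one, and (D) otherwise.

(F) Put $h=\xi^{1/(\beta+m)}$, $\epsilon=c_2h^{\beta-2}$, and

$$g_\zeta(z)=g_0(z)+\epsilon\|z-\zeta\|_2^2\,\phi\Big(\frac{z-\zeta}h\Big),\qquad\psi_\zeta(z,t)=1\{t<g_\zeta(z)-g_0(z)\}.$$

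(D) Put $h=\xi^{1/(2\sigma+m+1)}$, $\epsilon=c_2h^\sigma$, and

$$g_\zeta=g_0,\qquad\psi_\zeta(z,t)=\epsilon\,\phi\Big(\frac{z-\zeta}h\Big)\phi_1\Big(\frac th\Big).$$

Here $t$ is measured from $g_0$, and $\psi_\zeta(v_\infty)=0$. In both cases $\epsilon$ has the order of $r_n$, so $\epsilon\ge cn^{-1/2}$. Define

$$P_\zeta=(1-\psi_\zeta)P_0+\pi\delta_{v_\infty},\qquad\pi=\int\psi_\zeta\,dP_0.$$

The attainable set for $P_\zeta$ is the intersection of $\Psi_0$ with the half-spaces $\{\ell_z\ge0\}$, $z\in Q$, formed from $g_\zeta$. By stability of regularity, this set satisfies Assumption 2.1, supports $P_\zeta$, and has frontier function $g_\zeta$ on $Q$. Measured from $g_\zeta$, the density on $Q\times[0,t_0]$ is $f_0$ in case (F) and $(1-\psi_\zeta)f_0$ in case (D). The perturbations have Hölder norm $O(c_2)$. Hence all these models belong to $\mathcal P(\beta,\sigma,L)$ for large $n$.

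*Step 2: the models cannot be told apart.* Choose $J\ge ch^{-m}$ centers $\zeta_j$ whose cubes $\zeta_j+[-h,h]^m$ are disjoint and lie in $K$. In both cases $\int\psi_\zeta^2\,dP_0\le Cc_2\xi$. By the Cauchy–Schwarz inequality, $n\pi^2\le Ch^m\log n\to0$. The likelihood ratios $l_j=dP_{\zeta_j}/dP_0$ satisfy

$$\int l_jl_{j'}\,dP_0=1+2\pi^2+1\{j=j'\}\int\psi_{\zeta_j}^2\,dP_0.$$

So the likelihood ratio of $J^{-1}\sum_jP_{\zeta_j}^n$ to $P_0^n$ has second moment at most $e^{2n\pi^2}(1+n^{Cc_2}/J)$. This tends to one if $c_2$ is small, and the total variation distance then tends to zero.

Suppose no law is within the stated distance of both the $P_0$-law and the $P_\zeta$-law of $\Delta$, for each $\zeta=\zeta_j$. Then the probability that an estimator is that accurate under $P_0$, plus the average of the corresponding probabilities under the $P_{\zeta_j}$, is at most $1+o(1)$. This gives the theorem, so it remains to prove the separation.

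*Step 3: separation at one point.* Let $\zeta\in K$, and put $\tau=n\gamma^{(m+2)/2}$. Let $G_0$ and $G_\zeta$ be the probabilities of $\{\Delta(\zeta)>\gamma\}$ under $P_0$ and $P_\zeta$. We claim that, if $1\le\tau\le\log^2n$ and $\sqrt\gamma\le h/2$, then

$$G_0\ge e^{-C\tau},\qquad G_\zeta\ge(1+c\epsilon\tau)G_0.\tag{5.1}$$

The cap $\{\ell_\zeta\le\gamma\}$ has $P_0$-probability at most $C\tau/n$, by (3.1) and (3.2). If it contains no observation, then $\Delta(\zeta)>\gamma$ by (3.3). This proves the first inequality.

Since $g_\zeta(\zeta)=g_0(\zeta)$, the error at $\zeta$ is the same function of the sample in both models. Let $I(\mathcal S)$ indicate that it exceeds $\gamma$. Changing the law of one observation at a time gives

$$G_\zeta-G_0=\sum_{i=1}^nE\int\psi_\zeta(v)\big[I(\mathcal S_i\cup\{v_\infty\})-I(\mathcal S_i\cup\{v\})\big]P_0(dv),$$

where $\mathcal S_i$ has $i-1$ draws from $P_\zeta$ and $n-i$ from $P_0$. The bracket is non-negative. Its first term has expectation at least $G_0$, because $\mathcal S_i\cup\{v_\infty\}$ arises from a $P_0$-sample by moving points to $v_\infty$.

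Consider the $2^m$ boxes in which each coordinate of $z-\zeta$ lies in $\pm[\sqrt\gamma,2\sqrt\gamma]$ and $A\gamma\le t\le2A\gamma$. For a large constant $A$, the probability that $\mathcal S_i$ misses one of them is at most $2^me^{-cA\tau}\le G_0/2$.

Suppose that none is missed, and let $v$ lie in the box

$$E_\mu=\{|z-\zeta|\le\mu\sqrt\gamma,\ t\le\mu\gamma\}.$$

The point $z'=\zeta-(z-\zeta)/\mu$ is a convex combination of the $z$-coordinates of one point from each of the $2^m$ boxes, and $\zeta=(z+\mu z')/(1+\mu)$. By (3.4), the error of $\mathcal S_i\cup\{v\}$ at $\zeta$ is at most $C\mu(1+A)\gamma$. This is below $\gamma$ for a small constant $\mu$. In both constructions $n\int_{E_\mu}\psi_\zeta\,dP_0\ge c\epsilon\tau$, and (5.1) follows.

For $\tau=1$, the condition $\sqrt\gamma\le h/2$ holds eventually in case (F), and in case (D) if $\sigma\ge1/2$. Then $G_\zeta-G_0\ge c\epsilon$, which proves (ii).

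*Step 4: separation of the joint laws.* If $\sigma>1/2$, then $h/\sqrt{s_n}$ grows at least like a power of $n$. Choose $N=\lfloor n^\iota\rfloor$, with $\iota\in(0,1/5)$ so small that $Nh\to0$ and $N\sqrt{s_n}/h\to0$. Take points $z_1,\dots,z_N$ within $h/4$ of $\zeta=\zeta_j$, at mutual distances at least $h/(4N)$.

By (3.7), (5.1) and the bound on atoms implied by Lemma 4.2(a), there are $\gamma_l$ with $1\le\tau_l\le\log^2n$ such that

$$p_l=P_0^n(\Delta(z_l)>\gamma_l)\in[1/N,2/N].$$

The first inequality in (5.1) forces $\tau_l\ge c\log n$.

On $\{|z-z_l|\le h/4,\ t\le h/8\}$, with $t$ measured from each model's own frontier, $P_\zeta$ and $P_{z_l}$ have the same density. Their frontier functions differ there by an affine function of $C^2$ norm at most $C\epsilon h$. Apply Proposition 3.1 with $K=\{z_l\}$ and $a=h/8$, then Lemma 4.2(a), and then (5.1) at $z_l$. This gives

$$p_l':=P_\zeta^n(\Delta(z_l)>\gamma_l)\ge(1+c\epsilon\log n)p_l-C\epsilon h-2n^{-2}\ge p_l+c'\epsilon(\log n)/N.$$

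We next show that the $N$ errors are nearly independent under either model. By Lemma 3.1, outside an event of probability $n^{-2}$, each $\Delta(z_l)$ can be computed from the observations in $\{|z-z_l|^2+t\le Cs_n\}$. These sets are disjoint and have total probability $O(N\xi)$.

The binomial law with parameters $(n,\varpi)$ is within total variation distance $\varpi$ of the Poisson law with the same mean (Barbour and Hall, 1984). Conditioning on the number of points, the sample restricted to the union of these sets is thus within $O(N\xi)$ of a Poisson process. The restrictions of that process to disjoint sets are independent.

Consequently, the probabilities of $\{\Delta(z_l)\le\gamma_l\text{ for all }l\}$ under the two models equal $\prod(1-p_l)$ and $\prod(1-p_l')$, up to $O(N^2\xi)=o(\epsilon)$. The first product is bounded away from zero. The second is at most $e^{-c'\epsilon\log n}$ times the first. The difference is therefore at least $c\epsilon\log n$, which proves (iii).

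*Step 5: separation in $d_1$.* Inequality (4.4) uses only properties of the true law, so it holds for any estimator. In case (F), (i) therefore follows from Step 3.

In case (D), let $D=\{|z-\zeta|\le h/4\}$ and $n^{-4}\le\gamma\le2n^{-4}$. Under both $P_0$ and $P_\zeta$, the density is constant on $\{|z-\zeta|\le h/2,\ t\le h/2\}$, and

$$\Pr\big(\inf_D\Delta\le\gamma\big)=n\gamma\,\mathrm{vol}(D)f(\zeta,0)\,(1+O(1/n)).\tag{5.2}$$

For the lower bound, any observation with $Z_i\in D$ and $T_i\le\log(1+\gamma)$ produces the event. For the upper bound, the infimum is attained because $\Delta$ is lower semicontinuous. By (3.3), the event then requires $\ell_z(V_i)\le\gamma$ for some $i$ and some $z\in D$. This forces $|Z_i-z|\le C\sqrt\gamma$. Since $\nu^x(z)^\top x_g(Z_i)\ge1-C\sqrt\gamma$, it also forces $T_i\le\gamma(1+C\sqrt\gamma)$. A union bound and $\sqrt\gamma/h=O(1/n)$ complete the proof of (5.2).

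If one law had $d_1<\epsilon/4$ for both models, then with $\gamma=n^{-4}$,

$$P_0^n\big(\inf_D\Delta\le\gamma\big)\le P_\zeta^n\Big(\inf_D\Delta\le\gamma\,\frac{1+\epsilon/4}{1-\epsilon/4}\Big)+2e^{-\sqrt n}.$$

The two densities at $(\zeta,0)$ are $f_0$ and $(1-\epsilon)f_0$. By (5.2), we would have $1\le1-\epsilon/2+O(\epsilon^2+1/n)$, which is false for large $n$. This proves (i). ∎

The distance $d_2$ involves only marginal laws. Part (ii) therefore also applies to methods that work one point at a time, including sub-sampling and the algorithm of KSW, however their tuning parameters are chosen.

## 6 Summary and Conclusions

For a twice continuously differentiable frontier with positive curvature and a continuous, positive density, one bootstrap reproduces the DEA errors throughout a compact interior region, up to a relative error that tends to zero. On Hölder classes it adapts to unknown smoothness up to the chosen degree. It attains the minimax rates in the cases listed in Theorem 5.1, and gives simultaneous confidence intervals with polynomially small coverage error.

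Some questions remain open. We have not shown that the density term in $r_n$ is optimal for $d_2$ when $\sigma<1/2$, or for $d_3$ when $\sigma\le1/2$. The lower bounds concern estimation of the sampling law over a region, and do not assert that the coverage errors in Corollary 4.1 are the smallest possible. Finally, the constant $\kappa_0$ has not been optimized, and the behavior of the method in small samples has not been examined.

## Appendix A: Details of the Bandwidth Selection

We prove Lemma 4.1. Let $\Lambda\in[1,L]$ be the maximum of $\max(f,1/f)$ on $K_4\times[0,2a]$. The constant $C_0$ below depends only on $m,k,\chi,\Gamma$, and we put $\kappa_0=4C_0+4$.

By Taylor's theorem there are non-decreasing functions $A_g$ and $A_f$, tending to zero at zero, with two properties. First, on each cube $Q_j$ of side $2h$, some polynomial $\Pi$ of degree at most $k$ satisfies $h^{i-2}|D^i(g-\Pi)|\le A_g(h)$ for $i=0,1,2$. Second, $\|E\widehat f_b[g]-f\|_\infty\le A_f(b)$. On $\mathcal P(\beta,\sigma,L)$ we take $A_g(h)=Ch^{\beta-2}$ and $A_f(b)=Cb^\sigma$, and all statements below are then uniform over the class.

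*The frontier at a fixed bandwidth.* Divide each $Q_j$ into cubes of side $h/N$, with $N$ an integer to be chosen. The probability that a given small cube contains no $Z_i$ with

$$T_i\le4\Lambda N^mh^2\rho_1(h)$$

is at most $n^{-4}$. There are $O(n)$ small cubes over all $h\in\mathcal H$. We work on the event that all of them contain such a point.

The polynomial $\Pi^0=\Pi-h^2A_g(h)$ lies below $g$ on $Q_j$, so it is feasible. Let $\Pi'$ be any feasible polynomial whose integral is at least as large, and put $R=\Pi'-\Pi^0$. Since $\int R\ge0$, the average of $|R|$ is at most $2\sup R$. Equivalence of norms on polynomials, with constants depending only on $m$ and $k$, then gives

$$\sup|R|\le C'\sup R\le C'\Big(4\Lambda N^mh^2\rho_1(h)+2h^2A_g(h)+\frac{C''}N\sup|R|\Big).$$

The second inequality compares $R$ at an arbitrary point with its value at the observation in the same small cube.

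Take $N\ge2C'C''$. The bound shows that the maximum defining $\Pi_j$ is attained. Using equivalence of norms again, and Leibniz's rule for $\widehat g_h-g=\sum_j\chi(\cdot/h-j)(\Pi_j-g)$, we get

$$\|\widehat g_h-g\|_h\le C_0\big(A_g(h)+\Lambda\rho_1(h)\big)\qquad\text{for all }h\in\mathcal H.\tag{A.1}$$

*The density at a fixed bandwidth.* For $b\in\mathcal B$ we have $nb^{m+1}\ge\log n$. Apply Bernstein's inequality on a grid of polynomially many points, and use that $\Gamma$ is Lipschitz. Outside an event of probability $O(n^{-3})$, we obtain for all $b\in\mathcal B$

$$\|\widehat f_b[g]-E\widehat f_b[g]\|_\infty\le C_0\Lambda\rho_2(b).$$

By the same inequality we may also assume that every cube of side $3b$, intersected with $K_3\times[0,2a]$, contains at most $Cnb^{m+1}$ of the pairs $(Z_i,T_i)$.

Let $\check g$ be any function with $\sup_{K_3}|\check g-g|\le\delta\le b$. Replacing $g$ by $\check g$ changes only terms from one such cube, and changes each value of $\Gamma$ by at most $C\delta/b$. Hence, simultaneously for all such $\check g$,

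$$\|\widehat f_b[\check g]-f\|_\infty\le A_f(b)+C_0\Lambda\rho_2(b)+C\delta/b.\tag{A.2}$$

For large $n$, (A.1) and (A.2) hold together with probability at least $1-n^{-2}$. The rest of the argument is deterministic.

*The pilot.* By (A.1), $\widehat g_{\min\mathcal H}$ has uniform error $O(\xi^{2/(m+2)})=o(a)$. By (A.2), $\|f^0-f\|_\infty\to0$. Since $f$ is uniformly continuous and $a\to0$, we have $\Lambda\le\widehat\Lambda\le3L$ for large $n$.

*The choice of $h$.* Let $h_*$ be the largest $h\in\mathcal H$ with $A_g(h)\le\rho_1(h)$. It exists for large $n$, because $\rho_1(\min\mathcal H)\ge2^{-m-2}$. For $h'\le h\le h_*$, (A.1) gives

$$\|\widehat g_h-g\|_{h'}\le(h/h')^2\,2C_0\Lambda\rho_1(h)\le2C_0\Lambda\rho_1(h').$$

Thus $h_*$ satisfies (4.1), and $\widehat h\ge h_*$. Applying (4.1) to the pair $(\widehat h,h_*)$ gives

$$\|\widehat g-g\|_{C^2(K_3)}\le\|\widehat g-g\|_{h_*}\le C\rho_1(h_*).\tag{A.3}$$

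Either $h_*=a/2$, or $\rho_1(2h_*)<A_g(2h_*)$. In both cases $\rho_1(h_*)\to0$, and on the Hölder class $\rho_1(h_*)\le C\xi^{(\beta-2)/(\beta+m)}$.

*The choice of $b$.* By (A.3), the uniform error of $\widehat g$ is at most $\delta=Ch_*^2\rho_1(h_*)=C\xi h_*^{-m}$. If $b\ge h_*^2$, then $\delta/b\le C\rho_1(h_*)$. If $b<h_*^2$, then

$$\delta/b\le C\xi b^{-m/2-1}=Cb^{m/2}\rho_2(b)^2=o(\rho_2(b)).$$

In either case $\delta\le b$ for large $n$, and (A.2) gives

$$\|\widehat f_b[\widehat g]-f\|_\infty\le A_f(b)+C_4\rho_1(h_*)+(C_0+1)\Lambda\rho_2(b).$$

Let $b_*$ be the largest $b\in\mathcal B$ with $A_f(b)+C_4\rho_1(h_*)\le\rho_2(b)$. It exists for large $n$, as before. For $b\le b_*$ the error is at most $(C_0+2)\Lambda\rho_2(b)$, so $b_*$ satisfies (4.2). Therefore $\widehat b\ge b_*$ and $\|\widehat f-f\|_\infty\le C\rho_2(b_*)$.

Either $b_*=a/2$, or $\rho_2(2b_*)<A_f(2b_*)+C_4\rho_1(h_*)$. Hence $\rho_2(b_*)\to0$, and on the Hölder class

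$$\rho_2(b_*)\le C\big(\xi^{\sigma/(2\sigma+m+1)}+\rho_1(h_*)\big).$$

The lemma follows with $e_n=C(\rho_1(h_*)+\rho_2(b_*))$. ∎
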